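# On how much of the maximal angle of a convex cone is achieved by its faces and generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the maximal angle of a pointed closed convex cone $K\subset\mathbb R^d$ is obtuse, it need not be achieved by two generators. We ask how much of it is achieved by the faces of dimension $k$, or by $k$ generators. Let $\theta_K(x)$ be the largest angle that $x\in K$ forms with a vector of $K$. We show that $1/\sin\theta_K(x)-1$, taken as zero when this angle is not obtuse, is subadditive in $x$. Its supremum over the faces of dimension at most $k$ is subadditive in $k$, and the generators give its maximum up to the sharp factor $\lfloor d/2\rfloor$. With the ambient dimension left free, we determine which sequences of such suprema come from simplicial cones, and which sequences occur as the largest angles of subcones with $2,3,4,\dots$ generators.

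**Key words.** Convex cone - Maximal angle - Antipodal faces - Subadditivity - Skeleton - Spherical convex hull

## 1. Introduction

The diameter of a convex polytope is the distance between two of its vertices. On the sphere, this familiar fact breaks down once the diameter exceeds $\pi/2$. This note measures the extent of the breakdown.

We write $S_d$ for the unit sphere of $\mathbb R^d$ and $\Xi(\mathbb R^d)$ for the set of nonzero closed convex cones in $\mathbb R^d$. The dual cone of $K$ is $K^+=\{y:\langle y,x\rangle\ge0\ \ \forall x\in K\}$, and its maximal angle is
$$\theta_{max}(K)=\max_{u,v\in K\cap S_d}\arccos\langle u,v\rangle .$$
A maximizing pair is called *antipodal*. We call $K$ *obtuse* if $\pi/2<\theta_{max}(K)<\pi$, so obtuse cones are pointed. The *generators* of a pointed cone are the unit vectors on its extreme rays. The cone is *simplicial* if they are linearly independent. Unless otherwise stated, cones need not be polyhedral.

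Iusem and Seeger [6, Section 6] proved that two generators of a polyhedral cone achieve its maximal angle if this angle is at most $\pi/2$, and gave counterexamples at every obtuse angle. Orlitzky [9] extended the positive result to pairs of cones. In the obtuse case one must therefore pass to faces of higher dimension, as the Schur cone illustrates [6, Example 7.3]. This raises the following question:
$$\left\{\begin{array}{l}\text{how fast can the angle grow when one passes from the generators to faces}\\ \text{of dimension }2,3,\dots,\text{ or to subcones with }3,4,\dots\text{ generators?}\end{array}\right.$$

**Definition 1.1.** Let $K\in\Xi(\mathbb R^d)$ be pointed. For nonzero $x\in K$, let $\theta_K(x)$ be the largest angle between $x$ and a vector of $K\cap S_d$. The *obtuseness* of $x$ is
$$\psi_K(x)=\frac1{\sin\big(\max\{\theta_K(x),\pi/2\}\big)}-1,$$
and $\psi_K(0)=0$. The *skeleton* $K^{(k)}$ is the closure of the union of the faces of $K$ of dimension at most $k$. We set
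$$\Psi_k(K)=\max_{x\in K^{(k)}}\psi_K(x)\qquad(k\ge1),$$
$$\theta_k(K)=\sup\big\{\theta_{max}(\mathrm{cone}\{g_1,\dots,g_k\}):\ g_1,\dots,g_k\text{ generators of }K\big\}\qquad(k\ge2).$$
Repetitions among the $g_i$ are allowed.

Thus $\Psi_k$ restricts one vector of the pair, while $\theta_k$ restricts both. For obtuse cones the answers are as follows.

(i) The function $\psi_K$ and the sequence $\Psi_k(K)$ are subadditive (Theorems 2.2 and 4.2). In particular,
$$\frac1{\sin\theta_{max}(K)}-1\le\lfloor d/2\rfloor\,\Psi_1(K),$$
which is sharp for every $d\ge2$ and every obtuse angle.

(ii) The sequences $\Psi_k$ of simplicial cones are exactly the positive, nondecreasing, eventually constant sequences for which $\Psi_k/k$ is nonincreasing (Theorem 4.3).

(iii) The sequences $\theta_k$ are exactly the nondecreasing, eventually constant sequences in $]\pi/2,\pi[$ for which $k/2+\sqrt{k^2/4+\lfloor k^2/4\rfloor\tan^2\theta_k}$ is nondecreasing (Theorem 5.3).

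In (ii) and (iii) the ambient dimension is not prescribed.

The closest earlier result that we know is due to Lassak [7, Theorem 2]. He found the sharp relation between the diameter of a convex body on the two-dimensional sphere and the diameter of its set of extreme points. This is the case $d=3$, $k=2$ of the inequality in Corollary 5.4. Barbarino, Gillis and Sossa [1, Theorem 4] bound the dimensions of the faces that contain an optimal pair for two polyhedral cones. The largest angle function $\theta_K$ is studied by Seeger and Torki [11] in connection with the Gauss map. Our question has a counterpart for the Euclidean circumradius, treated by Henk [5] and by Brandenberg and König [2].

## 2. A subadditivity principle

By Moreau's theorem [8], every $x$ is the orthogonal sum of its projections onto $K^+$ and $-K$. For nonzero $x\in K$, the second projection has length $\|x\|\max\{0,-\cos\theta_K(x)\}$. If $K$ is pointed, the first one is nonzero, and
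$$1+\psi_K(x)=\frac{\|x\|}{\|\mathrm{Proj}_{K^+}x\|}.\tag{1}$$
In particular, $\psi_K$ is continuous on $K\setminus\{0\}$ and constant on open rays.

**Lemma 2.1.** *Let $K\in\Xi(\mathbb R^d)$ be pointed and let $v\in K$. There is $w\in\mathbb R^d$ such that*
$$\langle w,v\rangle=\psi_K(v),\qquad \langle w,x\rangle\le\psi_K(x)\quad\forall x\in K\cap(v-K).$$

*Proof.* If $\psi_K(v)=0$, take $w=0$. Otherwise, after scaling, assume $\|v\|=1$. Write $\mathrm{Proj}_{K^+}v=cq$ with $\|q\|=1$ and $0<c<1$. Then $\langle q,v\rangle=c$ and $cq-v\in K$. The vector $w=(v-q)/c$ satisfies $\langle w,v\rangle=1/c-1=\psi_K(v)$.

Let $x\in K\cap(v-K)$. We may suppose that $\langle w,x\rangle>0$. Write $\mathrm{Proj}_{K^+}x=\nu n$ with $\|n\|=1$ and $\nu>0$. Since $n\in K^+$, and since $v-x$ and $cq-v$ belong to $K$,
$$\nu=\langle n,x\rangle\le\langle n,v\rangle\le c\langle n,q\rangle .$$
Hence
$$\langle n,q-v\rangle\ge\Big(\frac1c-1\Big)\langle n,v\rangle\ge\frac{1-c}{c}\,\nu .$$
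Now reflect $n$ in the hyperplane orthogonal to $v-q$. As $\|v-q\|^2=2(1-c)$, the image is the unit vector
$$n'=n+\frac{c\,\langle n,q-v\rangle}{1-c}\,w .$$
Therefore $\|x\|\ge\langle n',x\rangle\ge\nu\,(1+\langle w,x\rangle)$. By (1), this is the required inequality. □

**Theorem 2.2.** (Subadditivity Principle) *If $K\in\Xi(\mathbb R^d)$ is pointed, then*
$$\psi_K(x+y)\le\psi_K(x)+\psi_K(y)\qquad\forall x,y\in K.$$

*Proof.* Apply Lemma 2.1 to $v=x+y$ and add the inequalities for $x$ and $y$. □

The following cones will serve to test sharpness. Let $C\in\Xi(\mathbb R^m)$ satisfy $C\subset C^+$, let $z\in C\cap S_m$, and let $\lambda>0$. Consider the positive definite operator $G$ on $\mathbb R^m\times\mathbb R^m$ that has the matrix
$$\begin{bmatrix}1+\lambda&-\mu\\-\mu&1+\lambda\end{bmatrix},\qquad\mu=\sqrt{\lambda^2+2\lambda},$$
on the plane with orthonormal basis $(z,0),(0,z)$, and is the identity on the orthogonal complement. Put
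$$T=G^{1/2},\qquad K(C,z,\lambda)=T(C\times C).$$

**Lemma 2.3.** *The cone $K=K(C,z,\lambda)$ is obtuse, and $1/\sin\theta_{max}(K)-1=\psi_K(T(z,0))=\lambda$. For every unit vector $(x,y)\in C\times C$,*
$$\psi_K(T(x,y))\le\lambda\big(\langle x,z\rangle^2+\langle y,z\rangle^2\big).\tag{2}$$

*Proof.* The cone $K$ is pointed because $C$ is. Let $\xi=(x,y)$. From $C\subset C^+$ we get $T^{-1}\xi\in K^+$, so
$$\|\mathrm{Proj}_{K^+}T\xi\|\ge\frac{\langle T\xi,T^{-1}\xi\rangle}{\|T^{-1}\xi\|}=\frac1{\|T^{-1}\xi\|}.$$
By (1),
$$1+\psi_K(T\xi)\le\|T\xi\|\,\|T^{-1}\xi\|\le\tfrac12\langle(G+G^{-1})\xi,\xi\rangle .$$
The above $2\times2$ matrix has determinant $1$, so inverting it only changes the sign of $\mu$. This gives (2), and hence $\psi_K\le\lambda$. Finally, $T(z,0)$ and $T(0,z)$ form an angle with cosine $-\mu/(1+\lambda)$ and sine $1/(1+\lambda)$. □

**Example 2.4.** Given $\alpha,\beta>0$, take $C=\mathbb R^2_+$, $\lambda=\alpha+\beta$ and $z=(\sqrt{\alpha/\lambda},\sqrt{\beta/\lambda})$. Splitting $z$ along the coordinate axes gives $T(z,0)=x+y$, where $\psi_K(x)\le\alpha$ and $\psi_K(y)\le\beta$ by (2). Since $\psi_K(x+y)=\alpha+\beta$, both bounds are equalities. So Theorem 2.2 is sharp for all positive values of $\psi_K(x)$ and $\psi_K(y)$.

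## 3. Splitting a vector between two faces

To apply Theorem 2.2 to skeleta, we need a version of Carathéodory's theorem in which faces of prescribed dimensions replace extreme rays.

**Theorem 3.1.** (Splitting Principle) *If $K\in\Xi(\mathbb R^d)$ is pointed, then*
$$K^{(k+l)}\subset K^{(k)}+K^{(l)}\qquad\forall k,l\ge1 .$$

For polyhedral cones and $|k-l|\le1$, this follows by truncation from the barycenter theorems of Dobbins [3] and of Dobbins and Frick [4]. For barycenters in polytopes, a larger gap between the dimensions is impossible in general [4]. For cones we obtain every gap by means of mixed volumes, in the way they are commonly used to show that tropical varieties meet.

Let $n\ge2$. We use three properties of the mixed area measure $S(P_1,\dots,P_{n-1},\cdot)$ of convex bodies in $\mathbb R^n$. It is a measure on $S_n$ that depends symmetrically on the bodies.

(A) It is nonzero if all the bodies have interior points [10, Section 5.1].

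(B) Its support can only grow when one of the bodies is replaced by the unit ball $B$ [10, Lemma 7.6.15].

(C) For $j$ copies of $P$ and $n-1-j$ copies of $B$, its support is the closure of the set of $(n-1-j)$-extreme unit normal vectors of $P$ [10, Theorem 4.5.3].

Here a normal vector is *$r$-extreme* if it is not the sum of $r+2$ linearly independent normal vectors at one boundary point. Suppose that $P$ is the polar of a body $Q$ with $0\in\mathrm{int}\,Q$. The normal cones at boundary points of $P$ are then the cones over the proper exposed faces of $Q$. So $w$ is $r$-extreme for $P$ exactly when the ray $\mathbb R_+w$ meets the boundary of $Q$ in a face of dimension at most $r$.

*Proof of Theorem 3.1.* The set $K^{(k)}+K^{(l)}$ is closed, being a sum of closed subsets of a pointed closed convex cone. It therefore suffices to treat a vector $v$ in the relative interior of a face $F$ with $\dim F\le k+l$. The case $\dim F\le k$ is trivial. If $\dim F=2$, then $v$ is a sum of two vectors of $K^{(1)}$. We may thus assume that $\dim F=k+b=n+1$, with $1\le b\le l$ and $n\ge2$.

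Choose a compact base of $F$ through $v$ and write it as $v+Q$. Then $Q$ is a convex body in an $n$-dimensional space, with $0$ in its interior. Let $P$ be its polar. Since $(b-1)+(k-1)=n-1$, we can form the mixed area measure of $b-1$ copies of $P$ and $k-1$ copies of $-P$. By (A), its support contains a vector $w$.

By (B) and (C), $w$ is a limit of $(k-1)$-extreme normal vectors of $P$, and also a limit of $(b-1)$-extreme normal vectors of $-P$. Choose $\alpha,\beta>0$ so that $\alpha w$ and $-\beta w$ lie on the boundary of $Q$. The radial function of $Q$ is continuous, and faces of $F$ are faces of $K$. Hence $v+\alpha w\in K^{(k)}$ and $v-\beta w\in K^{(b)}\subset K^{(l)}$. It remains to write
$$v=\frac{\beta}{\alpha+\beta}(v+\alpha w)+\frac{\alpha}{\alpha+\beta}(v-\beta w).\qquad\square$$

## 4. How close do faces come to the maximal angle?

For polyhedral cones, the dimension bound in the next lemma is contained in [1, Theorem 4]. The same second-order argument works in general.

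**Lemma 4.1.** *Let $(u,v)$ be an antipodal pair of an obtuse cone $K\in\Xi(\mathbb R^d)$. Let $U$ and $V$ be the faces having $u$ and $v$ in their relative interiors. Then $\mathrm{span}\,U\cap\mathrm{span}\,V=\{0\}$. In particular, $\dim U+\dim V\le d$.*

*Proof.* Put $s=-\langle u,v\rangle\in\,]0,1[$. By [6, Theorem 4.1], an antipodal pair is *critical*, which means that $v+su$ and $u+sv$ belong to $K^+$. The first of these vectors is orthogonal to $u$, hence to $U$. Likewise, the second is orthogonal to $V$.

A unit vector $z$ lying in both spans is therefore orthogonal to $u$ and $v$. For small $\varepsilon>0$, the vectors $u+\varepsilon z$ and $v-\varepsilon z$ belong to $K$. Their angle has cosine $-(s+\varepsilon^2)/(1+\varepsilon^2)<-s$, which contradicts antipodality. □

**Theorem 4.2.** *Let $K\in\Xi(\mathbb R^d)$ be obtuse and let $m=\lfloor d/2\rfloor$. Then*
$$\Psi_{k+l}(K)\le\Psi_k(K)+\Psi_l(K)\qquad\forall k,l\ge1,$$
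*and $\Psi_k(K)=1/\sin\theta_{max}(K)-1$ for $k\ge m$. Consequently,*
$$\Psi_k(K)\le\frac1{\sin\theta_{max}(K)}-1\le\Big\lceil\frac mk\Big\rceil\,\Psi_k(K)\qquad\forall k\ge1.\tag{3}$$

*Proof.* Subadditivity follows from Theorems 2.2 and 3.1. By Lemma 4.1, one member of an antipodal pair lies in $K^{(m)}$, which gives the second assertion. Then (3) follows because $k\lceil m/k\rceil\ge m$. □

For simplicial cones there is a complete description.

**Theorem 4.3.** *For a sequence $(a_k)_{k\ge1}$ of positive numbers, the following statements are equivalent:*

(a) *there is an obtuse simplicial cone $K$, in some dimension, with $\Psi_k(K)=a_k$ for all $k$;*

(b) *$(a_k)$ is nondecreasing and eventually constant, and $(a_k/k)$ is nonincreasing.*

*Proof.* (a) ⇒ (b). Only the last property needs proof. Let $v$ achieve $\Psi_{k+1}(K)$, and write $v=v_1+\dots+v_{k+1}$ with $v_i\in K^{(1)}$. Since $K$ is simplicial, each $v-v_i$ belongs to $K^{(k)}$. With $w$ as in Lemma 2.1,
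$$k\,\Psi_{k+1}(K)=\sum_{i=1}^{k+1}\langle w,v-v_i\rangle\le(k+1)\Psi_k(K).$$

(b) ⇒ (a). Consider the simplicial cone $L_{j,\lambda}=K(\mathbb R^j_+,z,\lambda)\subset\mathbb R^{2j}$, where $z=(1,\dots,1)/\sqrt j$. We claim that
$$\Psi_k(L_{j,\lambda})=\lambda\min\{1,k/j\}.\tag{4}$$
If $x\in\mathbb R^j$ has at most $k$ nonzero components, then $\langle x,z\rangle^2\le\min\{1,k/j\}\|x\|^2$. So (2) gives the upper bound in (4). The vector $T(z,0)$ shows that $\Psi_j(L_{j,\lambda})=\lambda$, and the implication already proved then gives the lower bound.

Suppose that $(a_k)$ is constant from the index $n$ on, and form the orthogonal product
$$K=L_{1,a_1}\times\dots\times L_{n,a_n}.$$
Projection onto $K^+$ acts blockwise. By (1), the obtuseness of a vector is thus at most the largest obtuseness of its blocks, with equality if only one block is nonzero. Since the faces of $K$ are products of faces,
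$$\Psi_k(K)=\max_{1\le j\le n}a_j\min\{1,k/j\}.$$
By (b), this maximum is $a_k$. □

Simpliciality cannot be dropped from Theorem 4.3.

**Example 4.4.** Let $m\ge2$, and let $C\subset\mathbb R^m$ be the revolution cone with unit axis $z$ and half-aperture $\pi/4$. Every boundary vector of $C$ satisfies $\langle x,z\rangle^2=\|x\|^2/2$. For $K=K(C,z,\lambda)$, inequality (2) gives $\Psi_{m-1}(K)\le\lambda/2$. On the other hand, $T(z,0)$ is a sum of two vectors of $K^{(1)}$, so $\Psi_1(K)\ge\lambda/2$. Hence
$$\Psi_1(K)=\dots=\Psi_{m-1}(K)=\lambda/2,\qquad\Psi_m(K)=\lambda .$$
For $m\ge3$, the ratio $\Psi_k/k$ increases at the last step.

**Corollary 4.5.** *Let $d\ge2$ and $m=\lfloor d/2\rfloor$. Suppose that $k$ divides $m$, or that $2k\ge m$. For every $\theta\in\,]\pi/2,\pi[$, some cone in $\mathbb R^d$ with maximal angle $\theta$ gives equality in the upper bound of (3).*

*Proof.* The case $k\ge m$ is trivial. Otherwise take $\lambda=1/\sin\theta-1$, and use $L_{m,\lambda}$ in the first case and Example 4.4 in the second. If $d$ is odd, multiply the cone by $\mathbb R_+$. □

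*Remark.* We have not determined the best constant in (3) for the other values of $k$. It lies between $m/k$ and $\lceil m/k\rceil$. Nor do we have an exact description of the sequences $\Psi_k$ of nonsimplicial cones. They are known up to a factor of two: the sequence $a_k=\max_j\Psi_j(K)\min\{1,k/j\}$ satisfies Theorem 4.3(b), and subadditivity gives $\Psi_k(K)\le a_k\le2\Psi_k(K)$.

## 5. How close do $k$ generators come to the maximal angle?

For $k\ge2$ and $\theta\in\,]\pi/2,\pi[$, define
$$N_k(\theta)=\frac k2+\sqrt{\frac{k^2}4+\Big\lfloor\frac{k^2}4\Big\rfloor\tan^2\theta}.$$
This number increases with $k$. For fixed $k$, the map $N_k$ is a decreasing bijection from $]\pi/2,\pi[$ onto $]k,\infty[$. The relation $N=N_k(\theta)$ is equivalent to
$$-\cos\theta=s_k(N):=\sqrt{\frac{\lfloor k/2\rfloor\,\lceil k/2\rceil}{(N-\lfloor k/2\rfloor)(N-\lceil k/2\rceil)}}.\tag{5}$$
In particular, $s_2(N)=1/(N-1)$.

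For a cone $Q$, put $s(Q)=\max\{0,-\cos\theta_{max}(Q)\}$. This is the least $s\ge0$ such that $\langle x,y\rangle\ge-s\|x\|\|y\|$ on $Q$. By the Cauchy–Schwarz inequality,
$$s(Q_1\times\dots\times Q_n)=\max_j s(Q_j).\tag{6}$$
The first lemma explains the meaning of $N_k$.

**Lemma 5.1.** *Let $N>k\ge2$. Let $Q$ be generated by unit vectors $g_1,\dots,g_k$ with $\langle g_i,g_j\rangle\ge-1/(N-1)$ for $i\ne j$. Then $Q$ is pointed and $s(Q)\le s_k(N)$. Equality holds if and only if all these inner products equal $-1/(N-1)$.*

*Proof.* Put $t=1/(N-1)$. For a combination of $a$ of the vectors, with positive coefficients of sum $X$,
$$\Big\|\sum x_ig_i\Big\|^2\ge t\Big(N\sum x_i^2-X^2\Big)\ge tX^2\,\frac{N-a}a>0.$$
Hence $Q$ is pointed. We may suppose that it is obtuse. By Lemma 4.1, the members of an antipodal pair are positive combinations with disjoint index sets. Let these sets have sizes $a,b$, and let the coefficients have sums $X,Y$. Then
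$$s(Q)\le tXY\le\sqrt{\frac{ab}{(N-a)(N-b)}}\le s_k(N).$$
For the last step, note that the square root is strictly increasing in $a$ and in $b$, and equals $(1+N(N-k)/(ab))^{-1/2}$ when $a+b=k$.

Equality forces $a+b=k$ and $\langle g_i,g_j\rangle=-t$ for all $i\ne j$. Conversely, if all these inner products equal $-t$, the sum of $\lfloor k/2\rfloor$ of the vectors and the sum of the others form an angle with cosine $-s_k(N)$. □

We denote the cone in the equality case by $E_{k,N}$. It exists and is simplicial, because the prescribed Gramian matrix is positive definite for $N>k$. The next lemma says that, among cones spanned by $k$ vectors and having a given obtuse maximal angle, $E_{k,N}$ loses the most when the best possible vector is deleted.

**Lemma 5.2.** (Deletion Principle) *Let $k\ge3$ unit vectors generate an obtuse cone $Q$ with maximal angle $\theta$. Let $\theta'$ be the largest maximal angle of a cone generated by $k-1$ of them. Then $\theta'>\pi/2$ and $N_{k-1}(\theta')\le N_k(\theta)$.*

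*Proof.* Two of the vectors have a negative inner product, so $\theta'>\pi/2$. The conclusion is clear if $\theta'=\theta$. Assume $\theta'<\theta$, and put
$$s=-\cos\theta,\qquad s'=-\cos\theta',\qquad N=N_k(\theta),\qquad N'=N_{k-1}(\theta').$$
Write an antipodal pair as $u=\sum_{i\in I}w_i$ and $v=\sum_{j\in J}w_j$, where each term is a positive multiple of the corresponding given vector. The sets $I,J$ are disjoint by Lemma 4.1. They cover $\{1,\dots,k\}$ because $\theta'<\theta$.

We first symmetrize. Let $\Gamma$ be the group of permutations that preserve $I$ and $J$, and replace $w_i$ by
$$|\Gamma|^{-1/2}\,(w_{\gamma(i)})_{\gamma\in\Gamma}\in Q^{\Gamma}.$$
The new sums $u,v$ are again unit vectors with $\langle u,v\rangle=-s$. By (6), the new cone, still denoted by $Q$, has $s(Q)=s$. Also by (6), any $k-1$ of the new vectors generate a cone with maximal angle at most $\theta'$. The Gramian matrix is now $\Gamma$-invariant.

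Let $r=\lfloor k/2\rfloor$ and suppose that $b=|J|\ge|I|$, so that $b\ge2$. Fix $j\in J$ and put
$$\zeta=\frac{bw_j-v}{b-1},\qquad h=\|\zeta\|,\qquad R=\sqrt{1+h^2}.$$
By invariance, $\zeta$ is orthogonal to $v$ and to every $w_i$ with $i\in I$. The segment from $v-\zeta=b(v-w_j)/(b-1)$ to $v+(b-1)\zeta=bw_j$ lies in $Q$. The pair $(u,v-\zeta)$ does not use $w_j$, so
$$s'\ge s/R.\tag{7}$$
We now bound $h$ in two cases.

• *Case $b\ge r+1$.* We claim that
$$rh^2\le1+sR.\tag{8}$$
We may assume $rh^2>1$. Put $c^2=1-s^2$, $y=v-\zeta$ and $g=v+r\zeta+su$. The vector $g$ belongs to $Q$ and is orthogonal to $u$. Moreover,
$$\|g\|^2=c^2+r^2h^2,\qquad\langle y,g\rangle=c^2-rh^2<0,\qquad\langle y,u\rangle=-s<0 .$$
The orthogonal projection of $y$ onto $\mathrm{span}\{u,g\}$ therefore lies in $-Q$, so its length is at most $s\|y\|$. That is,
$$s^2+\frac{(rh^2-c^2)^2}{c^2+r^2h^2}\le s^2(1+h^2).$$
Now (8) follows from the identity
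$$(rh^2-c^2)^2-s^2h^2(c^2+r^2h^2)=c^2\big[(rh^2-1)^2-s^2R^2\big].$$
Since $s(R-1)\le h^2$, inequality (8) also implies
$$(r-1)h^2\le1+s.\tag{9}$$

• *Case $|I|=|J|=r$.* Fix $i\in I$ and put $\zeta'=(rw_i-u)/(r-1)$. This vector is orthogonal to $u$, $v$ and $\zeta$. Exchanging $I$ and $J$ if necessary, assume $\|\zeta'\|\ge h$. The vectors
$$x=(r-1)(u-\zeta')+\big(v+(r-1)\zeta\big),\qquad x'=(r-1)(v-\zeta)+\big(u+(r-1)\zeta'\big)$$
belong to $Q$, and
$$x+x'=r(u+v),\qquad x-x'=(r-2)(u-v)+2(r-1)(\zeta-\zeta').$$
The sum and the difference are orthogonal, so $\|x\|=\|x'\|$. The angle between $x$ and $x'$ is at most $\theta$, whence $\|x-x'\|\le r\|u-v\|$. Squaring gives
$$(r-1)(h^2+\|\zeta'\|^2)\le\|u-v\|^2=2(1+s).$$
So (9) holds in this case too.

If $k=2r$, then $s=r/(N-r)$. From (7) and (9),
$$s'^2\ge\frac{(r-1)s^2}{r+s}=\frac{(r-1)r}{(N-r+1)(N-r)}=s_{k-1}(N)^2,$$
and hence $N'\le N$.

If $k=2r+1$, only the first case occurs. Write (8) as $rR^2-sR\le r+1$ and multiply by $s^2/R^2$. Using (7), we obtain $s^2(r-s')\le(r+1)s'^2$. Since $s'=r/(N'-r)$, this reads
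$$\frac{r(r+1)}{(N-r)(N-r-1)}=s^2\le\frac{r(r+1)}{(N'-r)(N'-r-1)} .$$
Both $N$ and $N'$ exceed $r+1$, so again $N'\le N$. □

Apart from the obvious ones, there are no other constraints on the sequence $\theta_k$.

**Theorem 5.3.** *For a sequence $(\alpha_k)_{k\ge2}$, the following statements are equivalent:*

(a) *there is an obtuse cone $K$, in some dimension, with $\theta_k(K)=\alpha_k$ for all $k$;*

(b) *$(\alpha_k)$ is a nondecreasing, eventually constant sequence in $]\pi/2,\pi[$, and $(N_k(\alpha_k))$ is nondecreasing.*

*When they hold, $K$ can be chosen simplicial, with every $\alpha_k$ the angle of a critical pair.*

*Proof.* (a) ⇒ (b). Let $K\subset\mathbb R^d$. Each vector in a face $F$ is a nonnegative combination of at most $\dim F$ generators. Hence $\theta_2(K)>\pi/2$, and Lemma 4.1 gives
$$\theta_k(K)=\theta_{max}(K)\qquad\forall k\ge d.\tag{10}$$
If $k+1$ generators span a cone with maximal angle $\theta>\pi/2$, Lemma 5.2 gives $N_k(\alpha_k)\le N_{k+1}(\theta)$. Let $\theta$ tend to $\alpha_{k+1}$.

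(b) ⇒ (a). Suppose that the sequence is constant from the index $n\ge2$ on. Put $\nu_j=N_j(\alpha_j)$ and
$$K=E_{2,\nu_2}\times\dots\times E_{n,\nu_n}.$$
By (6) and Lemma 5.1,
$$-\cos\theta_k(K)=\max_{2\le j\le n}s_{\min\{j,k\}}(\nu_j).$$
For $j\le k$, the $j$-th term is $-\cos\alpha_j\le-\cos\alpha_k$. For $j>k$, it is $s_k(\nu_j)\le s_k(\nu_k)=-\cos\alpha_k$. Equality occurs at $j=\min\{k,n\}$. Finally, an antipodal pair of one factor is critical for the product, because $K^+$ is the product of the dual cones. □

**Corollary 5.4.** *Let $K\in\Xi(\mathbb R^d)$ be obtuse and let $N=N_d(\theta_{max}(K))$. Then*
$$-\cos\theta_k(K)\ge s_k(N)\qquad(2\le k\le d).$$
*The cone $E_{d,N}$ gives equality for all these $k$. For $k=2$, equality holds if and only if $K$ has $d$ generators whose pairwise angles all equal $\theta_2(K)$.*

*Proof.* The inequality follows from Theorem 5.3 and (10), and its sharpness from Lemma 5.1.

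If equality holds for $k=2$, apply the equality case of Lemma 5.1 to $d$ generators whose cone contains an antipodal pair. Conversely, suppose that $d$ generators have pairwise inner products $\cos\theta_2(K)=-1/(M-1)$. Their sum is nonzero, so $M>d$. Thus $K$ contains a copy of $E_{d,M}$, and $N\le M$. The inequality already proved gives $M\le N$. □

For $d=3$, $k=2$ and $\delta=\theta_{max}(K)$, the bound can be rewritten as $\cos(\theta_2(K)/2)\le\frac14\big(\cos\delta+\sqrt{\cos^2\delta+8}\big)$, which is Lassak's inequality [7].

The Splitting and Deletion Principles together also cover the case in which both vectors must lie in a skeleton.

**Corollary 5.5.** *Let $K\in\Xi(\mathbb R^d)$ be obtuse, let $k\ge1$, and put $n=2+\lfloor(d-2)/k\rfloor$. Then $K^{(k)}$ contains unit vectors $x,y$ with*
$$\langle x,y\rangle\le-\frac1{N_n(\theta_{max}(K))-1}.$$

*Proof.* Take $u,v,U,V$ as in Lemma 4.1. By Theorem 3.1, $u$ and $v$ lie in a cone generated by at most $\lceil\dim U/k\rceil+\lceil\dim V/k\rceil\le n$ unit vectors of $K^{(k)}$. Repeat vectors if necessary to have exactly $n$, and apply Lemma 5.2 successively $n-2$ times. □

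For a cone with three generators, a pair of generators that forms the angle $\theta_2$ and is critical must be antipodal [6, Theorem 6.4]. The construction in Theorem 5.3 shows that, in unrestricted dimension, criticality of this pair imposes no further condition on $\theta_3,\theta_4,\dots$. Four generators already suffice to defeat the test.

**Example 5.6.** Let $K$ be generated by
$$g_1=(4,0,1),\quad g_2=(-4,0,1),\quad g_3=(2,8,1),\quad g_4=(2,-8,1).$$
The widest pair is $(g_1,g_2)$, with cosine $-15/17$. After normalization it is critical, because $(\pm1,0,4)\in K^+$. However, $g_2+g_3$ and $g_4$ form an angle with cosine $-66/\sqrt{72\cdot69}<-15/17$.

## 6. A computational by-product

Computing the maximal angle between two polyhedral cones is NP-hard [1, Corollary 2]. For a single obtuse cone, the results above give a guaranteed enclosure at the cost of one nonnegative least squares problem per generator.

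**Proposition 6.1.** *Let $K\subset\mathbb R^d$ be an obtuse polyhedral cone with generators $g_1,\dots,g_p$. Put*
$$\sigma_i=\min_{x\in\mathbb R^p_+}\Big\|g_i+\sum_{j=1}^px_jg_j\Big\|,\qquad\sigma=\min_i\sigma_i,\qquad m=\lfloor d/2\rfloor .$$

(a) *One has*
$$\frac{\sigma}{m-(m-1)\sigma}\le\sin\theta_{max}(K)\le\sigma,$$
*and each bound is attained for every $d\ge2$ and $\sigma\in\,]0,1[$.*

(b) *If a member of an antipodal pair lies in $\mathrm{cone}\{g_i:i\in I\}$, then*
$$\sum_{i\in I}\Big(\frac1{\sigma_i}-1\Big)\ge\frac1{\sin\theta_{max}(K)}-1 .$$

*Proof.* By Moreau's theorem, $\sigma_i=\mathrm{dist}[g_i,-K]=\|\mathrm{Proj}_{K^+}g_i\|$. Thus $\psi_K(g_i)=1/\sigma_i-1$. The bounds in (a) are then (3) with $k=1$. The lower one is attained by Corollary 4.5, and the upper one by a two-dimensional cone. Part (b) follows from Theorem 2.2. □

Part (b) gives a screening rule for methods that enumerate index sets, such as those based on [6, Theorem 8.6] or [1]. Once an obtuse angle $\theta$ has been found in $K$, every index set with $\sum_{i\in I}(1/\sigma_i-1)<1/\sin\theta-1$ can be discarded without solving an eigenvalue problem.
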